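# A Short, Self-Contained Proof of Certified Repair and Minimax Audit Allocation for LLM Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

When the outputs scored by an LLM judge change, an evaluator must choose between the old calibration map and a refitted one. Anonymous (2026) certifies this choice with a stratified audit and finds the label allocation that minimizes the worst radius over a menu of repairs. That proof rests on the convex minimax theorem, the Karush–Kuhn–Tucker (KKT) theorem, and Hoeffding's comparison theorem for sampling without replacement. We prove the same results at full strength using none of the three. One inequality between pairs of cells implies both the clipped square-root allocation and its optimality. Minimizing a sum of exponentials produces an allocation and dual weights that satisfy this inequality, even when capacities bind or coefficients vanish. One induction on the sample size gives the certificate under both sampling schemes.

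## 1 Introduction

A calibration map fitted on one model release can be wrong for the next, and a replacement fitted on few labels can be worse. Anonymous (2026), called the source paper below, therefore deploys a repair only when a separate audit gives a positive lower confidence bound on its gain.

The main result of that paper has two parts. Its Theorem 1 certifies one repair and identifies the best allocation of labels to cells. Its Theorem 2 and Corollary 1 do the same for a menu of repairs that share one audit. We prove all three statements and keep their numbering.

The original argument delegates its main steps to general theorems. It exchanges a minimum and a maximum, solves the inner problem by the KKT conditions, and then selects an inner minimizer that is optimal for the outer problem. Here the allocation and the dual weights are constructed together, so there is no exchange and no selection.

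The contributions of this note are:

1. A two-cell condition, verified by one algebraic identity, replaces both uses of the KKT theorem. It also gives uniqueness for one repair and the behavior of zero-coefficient cells.
2. The condition survives passage to a limit, so a few more lines prove the menu theorem, including strong duality.
3. The whole proof, including concentration, uses only compactness, differentiation, conditioning, and Markov's inequality.

The individual devices are classical and are credited next. What is offered is their arrangement into one short, complete proof.

## 2 Related Work

**Stratified allocation.** Square-root allocation goes back to Neyman (1934). Chromy (1987) and Bethel (1989) treat several objectives, and Bethel derives the weighted formula from the Kuhn–Tucker theorem. Wesołowski et al. (2023) use the KKT conditions to characterize the optimum for one objective under two-sided bounds. The equal-marginal-value principle is known in resource allocation as Gibbs' lemma (Danskin, 1967). Lemma 2 uses its pairwise form, which contains no budget or capacity multipliers.

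**Smoothing a maximum.** Replacing a maximum by a sum of exponentials is a standard numerical method (Chen, 1985). The closest use is that of Tam (2026, Supplement S4.3), who computes minimax survey allocations this way. Borwein & Lewis (2006, Section 2.2) prove Gordan's theorem by taking limits of exponential weights, and McShane (1973) obtains Lagrange multipliers as limits from penalized problems. We apply that limiting idea directly to the pairwise condition, with no general multiplier rule in between.

**Sampling without replacement.** Hoeffding (1963) proves an exponential bound for independent variables and transfers it to finite populations by a convex comparison theorem. Serfling (1974) and Bardenet & Maillard (2015) use martingales and obtain sharper bounds. Lemma 1 is the martingale idea written as an induction, with the finite-population gain discarded. Its base case is the usual proof of Hoeffding's lemma.

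## 3 Method

### 3.1 Setting

Condition on everything fixed before the audit labels are seen: the source map $f_s$, the repairs $f_{r,1},\dots,f_{r,K}$, the target cell masses $q_c$, and a finite nonempty active set $\mathcal A$. Outside $\mathcal A$, every repair equals $f_s$. Sums over $c$ run over $\mathcal A$.

For a loss $\ell$, the paired gain

$$D_{c,k}(Y)=\ell(Y,f_s(c))-\ell(Y,f_{r,k}(c))$$

lies in a known interval of length $w_{c,k}\ge0$. Let $\mu_{c,k}$ be its target mean in cell $c$. The gain of repair $k$ is $\Delta_k=\sum_c q_c\mu_{c,k}$.

Given a budget $B$ and capacities $N_c\in[1,\infty]$, define

$$\mathcal N_B=\Big\{n:\ 1\le n_c\le N_c,\ \sum_c n_c=B\Big\},\qquad H_k(n)=\sum_c\frac{q_c^2w_{c,k}^2}{n_c},\qquad H=\max_kH_k.$$

The set $\mathcal N_B$ is assumed nonempty. It is compact even with infinite capacities, since $n_c\le B$.

An audit fixes an integer $n\in\mathcal N_B$ and samples the cells independently of one another. In cell $c$ it draws $n_c$ labels $Y_{ci}$, either i.i.d. from the target conditional law or uniformly without replacement from a finite window. In the second case $\mu_{c,k}$ is the window mean. For $\delta\in(0,1)$, set

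$$\widehat\Delta_k=\sum_c\frac{q_c}{n_c}\sum_{i=1}^{n_c}D_{c,k}(Y_{ci}),\qquad r_k=\sqrt{\tfrac12H_k(n)\log(2K/\delta)},\qquad L_k=\widehat\Delta_k-r_k.$$

The gate deploys a repair with the largest $L_k$ if that value is positive, and otherwise keeps $f_s$. Write $\Delta_{\rm dep}$ for the resulting gain, which is zero under reuse. As in the source paper, probability statements concern integer allocations, while optimization is over all of $\mathcal N_B$.

### 3.2 Single-repair certification

Write $\operatorname{clip}_{[1,N]}(u)=\min\{N,\max\{1,u\}\}$.

**Theorem 1 (Range-weighted safe repair).** *Let $K=1$, drop the index $k$, and suppose $q_cw_c>0$ on $\mathcal A$.*

*(i) There is an event of probability at least $1-\delta$ on which deployment implies $\Delta>0$, and $\Delta>2r$ implies deployment.*

*(ii) The radius has exactly one minimizer over $\mathcal N_B$, namely*

$$n_c^*=\operatorname{clip}_{[1,N_c]}(\alpha q_cw_c).$$

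*Here $\alpha>0$ is any number for which the coordinates sum to $B$, and such a number exists. If nothing is clipped from above, then $n_c^*=\max\{1,\alpha q_cw_c\}$.*

*(iii) If nothing is clipped and $W=\sum_cq_cw_c$, then $n_c^*=Bq_cw_c/W$ and $r=W\sqrt{\log(2/\delta)/(2B)}$. For $\Delta>0$, the deployment condition $\Delta>2r$ then reads $B>2W^2\log(2/\delta)/\Delta^2$.*

### 3.3 Repair-menu selection

For $\lambda$ in the probability simplex $\mathcal S_K$, put

$$s_c(\lambda)=q_c^2\sum_k\lambda_kw_{c,k}^2,\qquad F(n,\lambda)=\sum_k\lambda_kH_k(n)=\sum_c\frac{s_c(\lambda)}{n_c}.$$

The dual function $g(\lambda)=\min_{n\in\mathcal N_B}F(n,\lambda)$ is a minimum of linear functions, so it is concave.

**Theorem 2 (Minimax repair-menu allocation).** *We have $\min_{\mathcal N_B}H=\max_{\mathcal S_K}g$, and both extrema are attained. Let $n^*$ be any minimizer, let $\lambda^*$ be any maximizer, and let $P=\{c:s_c(\lambda^*)>0\}$. Then*

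$$n_c^*=\operatorname{clip}_{[1,N_c]}\Big(\alpha q_c\sqrt{\textstyle\sum_k\lambda_k^*w_{c,k}^2}\Big)\qquad(c\in P).\tag{1}$$

*Here $\alpha>0$ is any number for which the right-hand sides sum to*

$$\min\Big\{B-|\mathcal A\setminus P|,\ \sum_{c\in P}N_c\Big\},\tag{2}$$

*and such a number exists. If some cell of $P$ is below capacity, then $n_c^*=1$ outside $P$. Otherwise, the remaining budget can be distributed outside $P$ so as to complete (1) to a minimizer.*

*Proof sketch.* Minimize $\sum_ke^{pH_k}$ and normalize its terms to obtain weights $\lambda$. Moving budget between two cells cannot lower this sum, which gives an inequality between their marginal values $s_c(\lambda)/n_c^2$. As $p\to\infty$, the inequality persists and the weights concentrate on the worst repairs. The inequality forces (1) and shows that $n$ minimizes $F(\cdot,\lambda)$. Hence $H(x)\ge F(x,\lambda)\ge F(n,\lambda)=H(n)$ for every feasible $x$.

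**Corollary 1 (Safe near-oracle repair selection).** *With probability at least $1-\delta$,*

$$\Delta_{\rm dep}\ge\max\Big\{0,\ \max_k(\Delta_k-2r_k)\Big\}.$$

*On the same event, reuse implies $\Delta_k\le2r_k$ for every $k$.*

Appendix A contains the complete proofs.

## 4 Discussion

### 4.1 What has been removed?

| Step | Source proof | This proof |
|---|---|---|
| Concentration | Hoeffding's inequality and his comparison theorem | One induction (Lemma 1) |
| One repair | Cauchy–Schwarz, strict convexity, KKT | One identity (Lemma 2) |
| Menu duality | Convex minimax theorem | A convergent subsequence |
| Menu formula | KKT again | Lemma 2 again |
| Residual budget | A choice among inner minimizers | Already assigned by the limit point |

The choice in the last row matters, as the source paper points out. For example, take capacities $(1,\infty,\infty)$, budget $5$, and $(H_1,H_2,H_3)=(1/n_1,2/n_2,2/n_3)$. The weight $\lambda=(1,0,0)$ is dual optimal, and every feasible allocation minimizes $F(\cdot,\lambda)$. Only $(1,2,2)$ minimizes $H$. The sum of exponentials involves all repairs at every finite $p$, and its minimizers converge to this allocation.

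### 4.2 Why the minimax step carries the difficulty

Theorem 2 implies von Neumann's theorem on matrix games, so citing a minimax theorem leaves its substantial step to the citation.

To see the implication, take $M\in[0,1]^{m\times K}$. Use $m$ cells of infinite capacity with $q_c^2w_{c,k}^2=M_{ck}$. Add one cell of capacity one with coefficients $m-\sum_cM_{ck}$, and set $B=m+1+\varepsilon$. On the first $m$ cells, the feasible allocations are $n_c=1+\varepsilon x_c$ with $x\in\mathcal S_m$. Uniformly in $x$ and $\lambda$,

$$F(n,\lambda)=m-\varepsilon\,x^\top M\lambda+O(\varepsilon^2).$$

In the equality $\min H=\max g$, subtract $m$, divide by $-\varepsilon$, and let $\varepsilon\downarrow0$. The result is $\max_x\min_\lambda x^\top M\lambda=\min_\lambda\max_xx^\top M\lambda$.

## 5 Conclusion

The certificate follows from conditioning on the first label, and both allocation rules follow from moving budget between two cells. The argument covers every loss with bounded paired range, both sampling schemes, finite or infinite capacities, and vanishing coefficients. The source paper's testing lower bound and its population and variance-adaptive extensions are separate results and are not treated here.

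## A Proofs

### A.1 Two lemmas

**Lemma 1 (First draw).** *Let $X_1,\dots,X_n$ be drawn i.i.d., or uniformly without replacement from $N\ge n$ items. Suppose the population has mean $\mu$ and lies in an interval of length $w$. Then, for all real $t$,*

$$\mathbb E\,e^{t\sum_i(X_i-\mu)}\le e^{nt^2w^2/8}.$$

*Proof.* For $n=1$, let $\psi(t)=\log\mathbb Ee^{t(X_1-\mu)}$, so that $\psi(0)=\psi'(0)=0$. The value $\psi''(t)$ is the variance of the population reweighted by $e^{tx}$. It is at most $w^2/4$, because every value is within $w/2$ of the midpoint of the interval. Hence $\psi(t)\le t^2w^2/8$.

For $n\ge2$, condition on the first draw. The other draws form a sample of the same kind from a population with mean $\mu'=\mu-\gamma(X_1-\mu)$. Here $\gamma=0$ for i.i.d. draws and $\gamma=1/(N-1)$ otherwise. Thus

$$\sum_{i=1}^n(X_i-\mu)=\sum_{i=2}^n(X_i-\mu')+\theta(X_1-\mu),\qquad\theta=1-(n-1)\gamma\in[0,1].$$

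Apply the induction hypothesis conditionally to the sum on the right. Then apply the case $n=1$ with $\theta t$ in place of $t$. ∎

For a vector $s\ge0$, call $n\in\mathcal N_B$ *balanced for $s$* if

$$\frac{s_c}{n_c^2}\le\frac{s_d}{n_d^2}\qquad\text{whenever }n_c<N_c\text{ and }n_d>1.\tag{3}$$

For such $c$ and $d$, a small transfer of budget from $d$ to $c$ is feasible. Differentiating along this transfer gives the following rule.

**Transfer rule.** *If $n$ minimizes a differentiable function over $\mathcal N_B$, and the gradient at $n$ is a positive multiple of $(-s_c/n_c^2)_c$, then $n$ is balanced for $s$.*

**Lemma 2 (Balanced allocations).** *Let $n$ be balanced for $s$.*

*(a) For some $\alpha>0$, we have $n_c=\operatorname{clip}_{[1,N_c]}(\alpha\sqrt{s_c})$ in all cells with $s_c>0$. Either all these cells are at capacity, or every other cell has $n_c=1$.*

*(b) The point $n$ minimizes $\sum_cs_c/x_c$ over $x\in\mathcal N_B$. It is the only minimizer if every $s_c>0$.*

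*Proof.* Let $\tau$ be the largest value of $s_c/n_c^2$ among cells below capacity, with $\tau=0$ if there are none. This definition and (3) give

$$s_c/n_c^2>\tau\ \Rightarrow\ n_c=N_c,\qquad\qquad s_c/n_c^2<\tau\ \Rightarrow\ n_c=1.\tag{4}$$

If $\tau>0$, then (4) says that $n_c=\operatorname{clip}_{[1,N_c]}(\sqrt{s_c/\tau})$ in every cell. If $\tau=0$, it says that all cells with $s_c>0$ are at capacity, so any large $\alpha$ works. This proves (a).

For $x\in\mathcal N_B$ we have $\sum_c(x_c-n_c)=0$, and therefore

$$\sum_c\frac{s_c}{x_c}-\sum_c\frac{s_c}{n_c}=\sum_c\frac{s_c(x_c-n_c)^2}{x_cn_c^2}+\sum_c\Big(\tau-\frac{s_c}{n_c^2}\Big)(x_c-n_c).$$

Every term of the last sum is nonnegative by (4). This proves (b). ∎

Each clipped coordinate is nondecreasing in $\alpha$. Hence two values of $\alpha$ that give the same total give the same coordinates. This justifies the words "any number" in both theorems.

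### A.2 Proof of Theorem 1

We derive the concentration bound for general $K$. Apply Lemma 1 in cell $c$ with parameter $tq_c/n_c$, and multiply over the independent cells:

$$\mathbb E\,e^{t(\widehat\Delta_k-\Delta_k)}\le e^{t^2H_k(n)/8}.$$

If $H_k(n)=0$, then $\widehat\Delta_k=\Delta_k$. Otherwise, Markov's inequality at $t=\pm4r_k/H_k(n)$ gives

$$\Pr\big(|\widehat\Delta_k-\Delta_k|>r_k\big)\le2e^{-2r_k^2/H_k(n)}=\delta/K.$$

So, with probability at least $1-\delta$,

$$\Delta_k-2r_k\le L_k\le\Delta_k\qquad\text{for all }k.\tag{5}$$

For $K=1$ this gives (i).

A minimizer of $H$ exists by compactness. By the transfer rule it is balanced for $s_c=q_c^2w_c^2>0$, so Lemma 2 gives (ii). Without clipping, the budget forces $\alpha=B/W$. Then $H(n^*)=W^2/B$, which gives (iii). ∎

### A.3 Proof of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For $p=1,2,\dots$, let $n^{(p)}$ minimize $Z_p=\sum_ke^{pH_k}$ over $\mathcal N_B$, and set

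$$\lambda_k^{(p)}=e^{pH_k(n^{(p)})}\big/Z_p(n^{(p)}).$$

At $n^{(p)}$ we have $\partial Z_p/\partial n_c=-pZ_p\,s_c(\lambda^{(p)})/n_c^2$. By the transfer rule, $n^{(p)}$ is balanced for $s(\lambda^{(p)})$.

Pass to a subsequence along which $(n^{(p)},\lambda^{(p)})\to(n,\lambda)\in\mathcal N_B\times\mathcal S_K$. If $n_c<N_c$ and $n_d>1$, the same strict inequalities hold for large $p$, so (3) passes to the limit. Thus $n$ is balanced for $s(\lambda)$. Moreover, if $H_k(n)<H_j(n)$, then

$$\lambda_k^{(p)}\le e^{-p\{H_j(n^{(p)})-H_k(n^{(p)})\}}\to0.$$

Hence $F(n,\lambda)=H(n)$. By Lemma 2(b), every $x\in\mathcal N_B$ satisfies

$$H(x)\ge F(x,\lambda)\ge F(n,\lambda)=H(n).$$

So $n$ minimizes $H$, and $g(\lambda)=H(n)$. Since $g(\lambda')\le F(n,\lambda')\le H(n)$ for every $\lambda'$, we obtain $\min H=\max g$.

Now let $n^*$ and $\lambda^*$ be arbitrary optima. The ends of the chain $g(\lambda^*)\le F(n^*,\lambda^*)\le H(n^*)$ are equal, so $n^*$ minimizes $F(\cdot,\lambda^*)$. By the transfer rule it is balanced for $s(\lambda^*)$. Lemma 2(a) gives (1). It also shows that either $P$ is at capacity or $n^*=1$ outside $P$, so $\sum_{c\in P}n_c^*$ equals (2). When $P$ is at capacity, the other coordinates of $n^*$ are the required distribution of the remaining budget. ∎

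*Proof of Corollary 1.* On the event (5), the definition of the gate gives

$$\Delta_{\rm dep}\ge\max\{0,\max_kL_k\}\ge\max\{0,\max_k(\Delta_k-2r_k)\}.$$

Under reuse the left side is zero, so $\Delta_k\le2r_k$ for every $k$. ∎

### A.4 Integer allocations

The source paper accompanies Theorem 2 with three facts about integer designs. Its arguments for them are already elementary, and we recall them for completeness. Assume that $B$ and the finite capacities are integers.

**Rounding.** Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, rounding $n^*$ down and refilling the budget at most doubles each $H_k$. The worst radius grows by a factor of at most $\sqrt2$.

**Envelope.** Let $b_c=q_c^2\max_kw_{c,k}^2$ and $E(n)=\sum_cb_c/n_c$. Then $H\le E\le KH$. Over any set of allocations, a minimizer of $E$ therefore has worst radius within a factor $\sqrt K$ of the best in that set.

**Greedy optimality** (see also Wright, 2017). Raising $n_c$ from $j$ to $j+1\le N_c$ lowers $E$ by $b_c/\{j(j+1)\}$. Starting from one label per cell, every integer allocation collects $B-|\mathcal A|$ of these decrements. They are nonincreasing in $j$ within each cell, so the greedy rule collects the largest ones and minimizes $E$ over the integer allocations.
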